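\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\sd}{\mathsf d}
\newcommand{\sff}{\mathsf f}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sn}{\mathsf n}

\title{Testing for a Viral Launch from a Subcritical Sharing Experiment:\\ A Sharp Threshold for Nearly Homogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sharing feature is tested on a fraction $\pi$ of $n$ users, and every cascade in the experiment dies out. Can the experiment tell whether a full launch will go viral? We study the problem of deciding whether the launch reproduction number is above $e^{\eps}$ or below $e^{-\eps}$. We use the Hawkes sharing model of Cheng, Li, Wang and Si with one content class, pairwise sharing strengths at most $\delta$, and a growth condition that requires no spectral gap. Suppose that sharing rates and traffic are homogeneous up to $O(\eps)$, with $\lambda$ share-induced views per user. Then the problem has a sharp threshold in
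\[
\beta=\pi(1+\lambda)+\sqrt{\pi\lambda(1+\lambda)}.
\]
If $\beta<1$ and $\delta\ge(\log n)^2/n$, no test beats guessing in the worst case for $n^{-1/2}\le\eps\ll1/\log n$. If $\beta>1$, a polynomial-time test succeeds whenever $\eps\gg\sqrt{\delta\log n}$, which is nearly the parametric rate on dense networks. A constant-factor increase in traffic can therefore replace an exponential increase in the number of users. The test follows logged shares both forward and backward, and removes the effect of the backward steps by analytic continuation. Without near-homogeneity, we obtain the same margin when every user has traffic at least $\lambda$ and $\pi\lambda>1-e^{-\lambda}$. The same conditions govern the estimation of share-induced engagement near criticality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Platforms invest in sharing features because sharing compounds. A recipient may pass content on, and if each view triggers enough further views, the loop sustains itself. Cheng, Li, Wang and Si \cite{cheng} call this loop the \textbf{flywheel effect}. They model it by a multivariate Hawkes process and estimate the global treatment effect (GTE) of a feature through a geometric multiplier $1/(1-\widehat q)$. Their consistency theorem requires that all users reshare at exactly the same total rate, and that the launched system stay bounded away from criticality.

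The second requirement excludes the most consequential outcome of a launch. A feature can push the reproduction number $R$ of the platform above one while its A/B test remains subcritical, simply because most recipients in the test lack the feature. Under exact homogeneity, $R$ is the common resharing rate and is easy to estimate. Otherwise, locating $R$ to within $\eps$ requires knowing how strong and weak sharers follow one another over about $1/\eps$ generations. Cascades in the experiment last only $O(\log n)$ generations.

In this paper, we show that the ability to see past this horizon depends on the number $\lambda$ of share-induced views per user. Users who take part in several cascades join them into a single graph, and this graph can contain long paths even though every cascade is short. Throughout, we assume one content class, a subcritical experiment, pairwise strengths at most $\delta$, and regular growth under launch (Assumptions~\ref{as:pilot} and~\ref{as:growth}). We make four contributions.

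\textbf{1. An exponential barrier.} Let $\beta=\pi(1+\lambda)+\sqrt{\pi\lambda(1+\lambda)}$, where $\pi$ is the treatment probability. If $\beta<1$ and $\delta\ge(\log n)^2/n$, there are viral and non-viral launches, separated by any margin $n^{-1/2}\le\eps\ll1/\log n$, that complete cascade logs cannot distinguish. These models violate homogeneity by only $O(\eps)$. The order $1/\log n$ is exact when $\delta$ is polynomially small.

\textbf{2. A sharp threshold.} For networks that are homogeneous up to $O(\eps)$, the barrier disappears as soon as $\beta>1$. A polynomial-time test based on sender--receiver counts then detects every margin $\eps\gg\sqrt{\delta\log n}$. For small $\pi$, the critical traffic is about $\pi^{-1/2}$ views per user.

\textbf{3. Heterogeneous networks.} Without near-homogeneity, a simpler test detects the same margins if every user has traffic at least $\lambda$, where $\pi\lambda>1-e^{-\lambda}$. We do not determine the exact threshold for this larger class.

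\textbf{4. The flywheel multiplier near criticality.} Under either sufficient condition, share-induced engagement under launch can be estimated with vanishing relative error whenever $R\le e^{-\eps}$. In the setting of the barrier, neither it nor the GTE can.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:inf} states the threshold and the algorithm. Section~\ref{sec:ext} treats share-induced engagement. Proofs are collected in Appendix~\ref{app}.

\section{Literature Review}
\label{sec:lit}

Our results draw on three lines of work.

\textbf{Experiments on Sharing Features.} Jeunen \cite{jeunen} proposed a geometric adjustment for sharing chains with a common continuation probability. Cheng et al.\ \cite{cheng} derived such an adjustment from a flow-balance identity in a Hawkes model. Both treat subcritical launches. Reproduction numbers are also estimated from self-limiting chains in epidemiology \cite{blumberg}, where the target is the regime that generated the data. Alimohammadi, Borgs and Saberi \cite{abs} predict large outbreaks from local queries on networks with an expansion property. We assume no expansion, and we observe only the experiment.

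\noindent\textbf{Interference and Off-Policy Evaluation.} Farias et al.\ \cite{farias} view interference as policy evaluation in a Markov model. Pooling transitions by state is a known remedy for the exponential variance of trajectory weights \cite{liu,kallus}, and our forward estimator pools in this way. Cortez, Eichhorn and Yu \cite{cortez} extrapolate a low-degree polynomial in the treatment probability. Our extrapolation variable is instead a parameter of the estimator, and the degree is unbounded. Kandiros, Harshaw and S\"avje \cite{kandiros} develop minimax theory for experiments on a known interference network.

\noindent\textbf{Spectra of Sparsely Observed Networks.} Second-moment analysis of self-avoiding path counts comes from community detection \cite{massoulie,mns}. Bordenave, Coste and Nadakuditi \cite{bcn} found a threshold above which eigenvalues of an incoherent low-rank matrix can be recovered from $O(n)$ independently sampled entries. Theorem~\ref{thm:forward}(b) is an analogue for samples generated by the cascades themselves, with no rank condition. Approximating a graph spectrum from short random walks has cost exponential in $1/\eps$ \cite{cohen,jin}. Our lower bound uses the familiar comparison between one long cycle and two short ones, which also appears in \cite{jin}. The new elements are the location of the transition out of this exponential regime and the estimator that attains it.

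\section{A Framework for Viral Launches}
\label{sec:model}

\subsection{The Sharing Process}

We use the model of \cite{cheng} in its branching form \cite{hawkes}, with a single content class. Contents with the same sharing parameters may be pooled into one class. User $i\in\{1,\dots,n\}$ has a $\mathrm{Poisson}(w_i)$ number of discovery views. Each view has an origin $v\in\{d,s\}$, for discovery or sharing. If user $i$ is in arm $a\in\{T,C\}$, then each of her views of origin $v$ independently triggers $\mathrm{Poisson}(d^{v,a}_{ij})$ share-induced views at each user $j\ne i$. Cascades are followed until they end. Time stamps come from fixed delay kernels and play no role.

The strengths $d_{ij}^{v,a}$ are unknown, and so is the set of pairs on which they are positive. Write
\[
D=(d^{s,T}_{ij}),\qquad D^C=(d^{s,C}_{ij}),\qquad b_j=\sum_iw_id^{d,T}_{ij},\qquad b^C_j=\sum_iw_id^{d,C}_{ij}.
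\]

\subsection{The Launch Reproduction Number}

Under global treatment, the expected number of views per user after exactly $\ell$ reshares is
\[
\IS_\ell=n^{-1}b^\top D^\ell\one .
\]
The impact of sharing is $\IS^T=\sum_{\ell\ge0}\IS_\ell$, and $\mathrm{GTE}=\IS^T-\IS^C$, with $\IS^C$ defined in the same way. The launch reproduction number $R$ is the spectral radius of $D$. For a margin $\eps=\eps_n\in(0,1]$, we test
\[
H_0:\ R\le e^{-\eps}\qquad\text{against}\qquad H_1:\ R\ge e^{\eps}.
\]
The \emph{risk} of a test over a class of models is the sum of its worst-case Type I and Type II errors. A test is \emph{consistent} if its risk tends to zero. The treatment probability $\pi\in(0,1)$ and the constants $B,H\ge1$ and $c<1$ below are fixed, while $\delta=\delta_n$ may vary.

\begin{assumption}[Subcritical experiment with weak ties]
\label{as:pilot}
All strengths $d^{v,a}_{ij}$ are at most $\delta$, and each matrix $(d^{v,a}_{ij})$ has row and column sums at most $B$. The row and column sums of $\bar D=\pi D+(1-\pi)D^C$ are at most $c$. For all $i$, we have $1/B\le w_i\le B$ and $b_i\ge1/B$.
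\end{assumption}

\begin{assumption}[Regular growth]
\label{as:growth}
For every $\ell\ge1$, the row and column sums of $D^\ell$ are at most $HR^\ell$, and $n^{-1}\one^\top D^\ell\one\ge R^\ell/H$.
\end{assumption}

Assumption~\ref{as:pilot} keeps the experiment subcritical with high probability but allows $R>1$. It implies $1/n\le B^2\delta$. Assumption~\ref{as:growth} ensures that $R$ describes a positive fraction of the population. It holds if $D$ has left and right Perron vectors with entries in $[1,H]$, and it allows arbitrarily slow mixing. Together the assumptions give
\begin{equation}
R^\ell/(BH)\le\IS_\ell\le B^2HR^\ell. \label{eq:sandwich}
\end{equation}
Thus $\IS^T=O(1/\eps)$ under $H_0$, and $\IS^T=\infty$ under $H_1$.

\section{A/B Tests and Estimators}
\label{sec:est}

\subsection{Bernoulli Experiment}

The treatment indicators $Z_i$ are independent $\mathrm{Bernoulli}(\pi)$ variables. Untreated users, including any holdout, are in arm $C$. Let $N_i$ be the number of share-induced views of user $i$. For treated $i$, let $M^d_{ij}$ and $M_{ij}$ count the views at $j$ triggered by the discovery views and the share-induced views of $i$, respectively. For untreated $i$, set both counts to zero. Our estimators use only these counts, with $0/0=0$. They are set to zero in the unlikely event that the log is infinite.

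The \emph{loads} $\lambda_i$ solve the flow-balance equations of the experiment,
\[
\lambda_j=\pi b_j+(1-\pi)b^C_j+\sum_i\lambda_i\bar D_{ij}.
\]
They lie in $[\pi/B,\,B^2/(1-c)]$ and scale with the discovery rates, hence with the duration of the experiment. For small $\delta$, the count $N_i$ is approximately $\mathrm{Poisson}(\lambda_i)$. The \emph{reshare graph} is the undirected graph that joins $i$ and $j$ when $M_{ij}+M_{ji}\ge1$.

\subsection{Estimation from Forward Paths}

We use four kinds of steps: discovery, forward, backward and normalized forward. Their weights are
\[
x^{\sd}_{ij}=M^d_{ij},\qquad x^{\sff}_{ij}=M_{ij},\qquad x^{\sbb}_{ij}=M_{ji},\qquad x^{\sn}_{ij}=M_{ij}/N_i .
\]
For a word $W=W_1\cdots W_r$ in these letters, define
\[
X(W)=\sum_{i_0,\dots,i_r\ \mathrm{distinct}}\ \prod_{t=1}^r x^{W_t}_{i_{t-1}i_t}.
\]
Consecutive steps may come from different cascades. The forward estimator is
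\begin{equation}
\widehat{\IS}_\ell=\frac{X(\sd\,\sn^\ell)}{n\pi^{\ell+1}}. \label{eq:forward}
\end{equation}
Put $\psi(\lambda)=(1-e^{-\lambda})/\lambda$, which equals $\E[1/(1+\mathrm{Poisson}(\lambda))]$.

\begin{theorem}[Heterogeneous networks]
\label{thm:forward}
Under Assumptions~\ref{as:pilot} and~\ref{as:growth}, the test that rejects $H_0$ when $\widehat{\IS}_\ell>1$ is consistent, for a suitable $\ell=\ell_n$, in each of the following cases.
\begin{enumerate}
\item[(a)] $\delta\le n^{-\alpha}$ for a fixed $\alpha>0$, and $\eps\log n\to\infty$.
\item[(b)] $\min_i\lambda_i\ge\lambda$ for a fixed $\lambda$ with $\psi(\lambda)<\pi$, and $\eps/\sqrt{\delta\log n}\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Estimation from Paths with Detours}
\label{sec:detour}

Condition (b) asks for about $1/\pi$ views per user. To work with less traffic, we also follow shares backward. Two treated users who share with the same recipient are then connected, even if that recipient is untreated.

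Lemma~\ref{lem:moment} shows that the expected weight of a path is asymptotically the product of the strengths along it and of one factor per user. The factor for an interior user with load $\lambda$ depends on the two adjacent steps:
\begin{equation}
\begin{array}{c|ccccc}
\text{steps}&\sd\sff,\ \sn\sff,\ \sff\sff,\ \sbb\sbb&\sff\sbb&\sbb\sff&\sd\sn,\ \sn\sn&\sbb\sn\\ \hline
\text{factor}&\pi(1+\lambda)&1&\pi\lambda(1+\lambda)&\pi&\pi\lambda
\end{array}
\label{eq:junction}
\end{equation}
Suppose the row and column sums of $D$ are near one and the loads are near $\lambda$. The expected number of paths in the reshare graph then grows with their length at the rate
\begin{equation}
\beta=\pi(1+\lambda)+\sqrt{\pi\lambda(1+\lambda)}, \label{eq:beta}
\end{equation}
the top eigenvalue of the $2\times2$ matrix of factors for $\sff$ and $\sbb$. So $\beta=1$ is the percolation point of the log when directions are ignored.

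Fix integers $k$ and $m$, with $m$ even. A \emph{detour} is a word of length $m$ in $\sff,\sbb$ whose height stays in $[0,k]$ and ends at $0$. Here the height is the running number of $\sff$'s minus the number of $\sbb$'s. Let $\mu(W)$ be the product of the $m-1$ interior factors of a detour $W$ at load $\lambda$, and set
\[
\mathcal N=\pi^{k+1}\lambda(1+\lambda)\sum_W\mu(W).
\]
A \emph{block} is either the word $\sn^k$, with coefficient $\kappa=(1-z)\pi^{-k}$, or a word $W\sn^k$ for a detour $W$, with coefficient $\kappa=z/\mathcal N$. Summing over sequences of $J$ blocks, define
\begin{equation}
\widehat F_J(z)=\frac1{n\pi}\sum_{V_1,\dots,V_J}\kappa(V_1)\cdots\kappa(V_J)\,X(\sd\,V_1\cdots V_J). \label{eq:F}
\end{equation}

At $z=0$ this is $\widehat{\IS}_{kJ}$, which has the right target but may be very noisy. Near $z=1$ it is stable, but its target involves both $D$ and $D^\top$. The next proposition lets us pass from one to the other at a cost that does not grow with $J$. For a real matrix $P$, let $W(P)$ be the product obtained by substituting $P$ for $\sff$ and $P^\top$ for $\sbb$. Put $G(P)=\sum_W\mu(W)W(P)/\sum_W\mu(W)$.

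\begin{proposition}[Detours and their removal]
\label{prop:detour}
Let $\Omega=\{|z-\frac12|<\frac12\}\cup\{|z|<\frac1{2m^3}\}\subset\mathbb C$ and $\mathcal I=[1-\pi^k/4,\,1)$.
\begin{enumerate}
\item If $\beta>1$, there are $k$ and $m$ with $\mathcal N\ge4$.
\item If $\|P\|_2\le1$ and $z\in\Omega$, then $\|(1-z)P^k+zG(P)P^k\|_2\le1$.
\item For every $\eta>0$, there are $z_1,\dots,z_p\in\mathcal I$ and $a_1,\dots,a_p\in\mathbb R$ such that every real polynomial $F$ satisfies $|F(0)-\sum_ia_iF(z_i)|\le\eta\sup_\Omega|F|$.
\end{enumerate}
\end{proposition}

Part 2 holds because a detour can alter a vector only to the extent that the next $k$ forward steps would have damped it anyway. Our estimator of $\IS_{kJ}$ is
\begin{equation}
\widetilde{\IS}_{kJ}=\sum_{i=1}^pa_i\widehat F_J(z_i). \label{eq:tilde}
\end{equation}

\section{Inference Procedure}
\label{sec:inf}

The main theorem concerns networks on which homogeneity holds up to a constant multiple of the margin.

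\begin{assumption}[Near-homogeneity]
\label{as:hom}
For given constants $\lambda,K>0$, all row sums of $D$, all column sums of $D$, and all ratios $\lambda_i/\lambda$ lie in $[e^{-K\eps},e^{K\eps}]$.
\end{assumption}

Only totals are constrained. The network may still have communities, layers or other slowly mixing structure, and the assumption places $\log R$ only in $[-K\eps,K\eps]$.

\begin{theorem}[Sharp threshold]
\label{thm:main}
Consider the class of models satisfying Assumptions~\ref{as:pilot}--\ref{as:hom}, and let $\beta$ be given by \eqref{eq:beta}.
\begin{enumerate}
\item[(a)] Suppose $\beta>1$ and $\eps/\sqrt{\delta\log n}\to\infty$. For suitable fixed $k,m,\eta$ and $J\asymp1/\eps$, the test that rejects $H_0$ when $\widetilde{\IS}_{kJ}>1$ is consistent.
\item[(b)] Suppose $\beta<1$, $\delta\ge(\log n)^2/n$, and $n^{-1/2}\le\eps=o(1/\log n)$. Let $c>\pi$ and $H\ge3$, and let $B$ and $K$ exceed a constant depending on $(\pi,\lambda)$. Then every test has risk at least $1-o(1)$, even if it sees all assignments and complete cascade trees.
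\end{enumerate}
\end{theorem}

For example, take $\delta=(\log n)^2/n$. When $\beta<1$, Theorems~\ref{thm:forward}(a) and~\ref{thm:main}(b) put the smallest detectable margin at order $1/\log n$. When $\beta>1$, every margin $\eps\gg n^{-1/2}(\log n)^{3/2}$ is detectable. This is optimal up to the logarithm. Indeed, for the homogeneous models $D_{ij}=e^{\pm\eps}/(n-1)$, each of the $O(n)$ views contributes $O(\eps^2)$ to the Kullback--Leibler divergence.

Part (b) also holds for the larger class in which Assumption~\ref{as:hom} is dropped. For that class, the range between $\beta=1$ and $\psi(\lambda)=\pi$ remains open. The case $\beta=1$ is open for both classes. Table~\ref{tab} evaluates the two conditions. The first has the closed form $\lambda=(\sqrt{4/\pi-3}-1)/(2-2\pi)-1$.

\begin{table}[ht]
\centering
\caption{Share-induced views per user at the two asymptotic thresholds.}
\label{tab}
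\begin{tabular}{lccc}
\toprule
Treatment probability $\pi$&0.25&0.10&0.01\\
\midrule
$\beta=1$ (Theorem~\ref{thm:main})&0.74&1.82&8.56\\
$\psi(\lambda)=\pi$ (Theorem~\ref{thm:forward})&3.92&10.0&100\\
\bottomrule
\end{tabular}
\end{table}

The sums \eqref{eq:forward} and \eqref{eq:F} can have exponentially many terms. Algorithm~\ref{alg} evaluates them by splitting, in the spirit of \cite{aldous}. For \eqref{eq:forward}, it is run with $J=\ell$ and the single block $\sn$ with coefficient $1/\pi$.

\begin{algorithm}[ht]
\caption{Replaying the launch on the experiment's log}
\label{alg}
\KwIn{Counts $M^d,M,N$; blocks with coefficients $\kappa\ge0$; a number of rounds $J$.}
\textbf{1. Seed.} For each pair $(i,j)$, create $\mathrm{Poisson}(M^d_{ij}/\pi)$ particles carrying the path $(i,j)$.

\textbf{2. Propagate.} In each of $J$ rounds, replace every particle by its children. For each self-avoiding extension of its path by a block $V$, it has an independent Poisson number of children. The mean is $\kappa(V)$ times the product of the new step weights.

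\textbf{3. Cap.} If more than $n^2$ particles are created in total, stop and reject $H_0$.

\KwOut{The final number of particles divided by $n$.}
\end{algorithm}

\begin{proposition}[Polynomial time]
\label{prop:time}
The tests of Theorems~\ref{thm:forward} and~\ref{thm:main}(a) remain consistent when each path sum is replaced by the output of Algorithm~\ref{alg}. They then run in randomized polynomial time.
\end{proposition}

These guarantees are asymptotic. The block length and the coefficients $a_i$ may be very large, especially when $\beta$ is close to one.

\section{Extension to the Impact of Sharing}
\label{sec:ext}

For a subcritical launch, the platform also wants the size of the effect. Since $\IS^T$ diverges as $R\uparrow1$, the natural criterion is relative error.

\begin{theorem}[Estimation near criticality]
\label{thm:is}
Restrict each class to the models with $R\le e^{-\eps}$.
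\begin{enumerate}
\item[(a)] Under the conditions of Theorem~\ref{thm:forward}(a), \ref{thm:forward}(b) or~\ref{thm:main}(a), there is an estimator whose ratio to $\IS^T$ tends to one in probability, uniformly over the class.
\item[(b)] Under the conditions of Theorem~\ref{thm:main}(b), every estimator of $\IS^T$ or of the GTE has relative error above $1/4$ with probability at least $1/2-o(1)$ in some model of the class.
\end{enumerate}
\end{theorem}

If $D^C$ has row sums at most $c$ and $R\to1$, then $\IS^C$ is bounded while $\IS^T\to\infty$. In that case the estimator in (a) also has vanishing relative error for the GTE.

\appendix
\section{Proofs}
\label{app}

Constants $C$ depend only on fixed parameters and may change from line to line. All $o(1)$ terms are uniform over the model class. We begin with two lemmas on path sums.

\subsection{Moments of Path Sums}

A \emph{node} $x$ is a pair consisting of a user $i$ and an origin. Let $N_x$ be its number of views. Put $\lambda_x=w_i$ for a discovery node and $\lambda_x=\lambda_i$ for a share node. A \emph{link} $e$ goes from a node to a share node, and $d_e$ is its strength under treatment.

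\begin{lemma}
\label{lem:moment}
Let Assumption~\ref{as:pilot} hold, and let $s\ge1$ satisfy $s^2\delta\log n\to0$. There is an event $\cG$, determined by $Z$, with $\Pb(\cG^c)\le n^{-10}$ and the following property.

Let $E$ be a list of links, with repetitions allowed, on a set $S$ of at most $s$ nodes. Suppose the in- and out-degrees satisfy $\iota_x+o_x\le4$, and let $\nu_x\in\{0,1,2\}$. Let $Y_E$ count the ways to choose distinct views, one triggered along each link by a treated sender. Let $g$ be the number of distinct sending users, and let $P_x\sim\mathrm{Poisson}(\lambda_x)$. Then
\[
\E\Big[\one_\cG Y_E\prod_{o_x>0}N_x^{-\nu_x}\Big]\le(1+o(1))\,\pi^g\prod_{e\in E}d_e\prod_{o_x>0}\E\big[(P_x+\iota_x)^{o_x-\nu_x};\,P_x+\iota_x\ge1\big].
\]
If $E$ has no directed cycle, the two sides agree up to a factor $1+o(1)$.
\end{lemma}

\begin{proof}
The idea is that choosing views amounts to grafting independent cascades onto an independent copy of the log, and these cascades rarely return to $S$.

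\emph{Step 1: the assignment.} Let $D(Z)$, $b(Z)$ and $\lambda(Z)$ be the resharing matrix, the expected first-generation inflow and the expected share-induced views given $Z$. Put $q=D(Z)\one$. Consider the coordinates of the vectors
\[
\one^\top D(Z),\qquad Dq,\qquad D^Cq,\qquad b(Z)^\top+(\lambda_i)^\top D(Z).
\]
Each is a sum of independent terms whose ranges are at most $C\delta$ and total at most $C$. Let $\cG$ be the event that all of them are within $C\sqrt{\delta\log n}$ of their means. For large $C$, Hoeffding's inequality gives $\Pb(\cG^c)\le n^{-10}$. The same bound holds given that $s$ specified users are treated, since this moves each mean by at most $Cs\delta=o(\sqrt\delta)$.

Put $c'=(1+c)/2$ and $h=q+\frac{1-c}2\one$. On $\cG$, for large $n$, the column sums of $D(Z)$ are at most $c'$ and $D(Z)h\le c'h$. Subtracting the flow-balance equations for $\lambda_i(Z)$ and $\lambda_i$ gives $\max_i|\lambda_i(Z)-\lambda_i|\le C\sqrt{\delta\log n}$. Now fix $Z\in\cG$ with all $g$ senders treated.

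\emph{Step 2: cutting.} The probability of a finite forest of views is a weight divided by its number of automorphisms. The weight is $e^{-\sum_iw_i}$ times a factor $w_i$ for each root, the strength for each edge, and $e^{-(\text{mean offspring})}$ for each view.

Cut the edge above each chosen view. This produces a base forest, one tree for each link, and a choice of parents for the roots of these trees that creates no cycle. The operation is a bijection that preserves automorphisms, and it removes the factor $\prod_ed_e$ from the weight. Hence
\[
\E\Big[Y_E\prod N_x^{-\nu_x}\Bigm|Z\Big]=\prod_ed_e\cdot\E\Big[\mathcal A\prod(N_x^*)^{-\nu_x}\Big].
\]
On the right, the base forest is a copy of the log, and the trees are independent cascades started at the heads of the links. The variable $N^*_x$ counts the views at $x$ in all pieces, and $\mathcal A$ counts the acyclic choices of parents. Clearly $\mathcal A\le\prod(N_x^*)^{o_x}$. Equality holds if $E$ has no directed cycle and no tree has a non-root view in $S$.

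\emph{Step 3: returns to $S$.} Fix $u>1$. For a cascade started at the share node of $i$, let $1+\chi_i$ be the mean of $u$ raised to the number of its non-root views in $S$. We claim that $\chi_i\le C_us\delta h_i$. Truncate the cascade and use induction on its depth. The branching recursion gives
\[
1+\chi_i\le\exp(c'C_us\delta h_i+2us\delta)\le1+C_us\delta h_i
\]
when $C_u$ is large and $s\delta$ is small, which proves the claim. One more generation gives a bound $O(s\delta)$ for discovery roots.

The cascades of the base forest form a Poisson process. Those with exactly one view in $S$ contribute independent Poisson counts $P'_x$. A cascade with $\xi\ge2$ views in $S$ has one such view with no ancestor in $S$. Ancestries with $t$ links that end in $S$ have expected number at most $Cs(c')^t$. Given such an ancestry, the rest of the cascade consists of $t+1$ independent trees. The expected sum of $u^\xi$ over cascades with $\xi\ge2$ is therefore at most
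\[
C\sum_{t\ge0}s(c')^t\big((1+Cs\delta)^{t+1}-1\big)=O(s^2\delta).
\]
Consequently $N^*_x=P'_x+\iota_x+y_x$, where the nonnegative vector $y$ is independent of $P'$ and $\E u^{\sum_xy_x}=1+O(s^2\delta)$. Moreover,
\[
\sum_{x\in S}|\E P'_x-\lambda_x|\le Cs\sqrt{\delta\log n}+Cs^2\delta=o(1).
\]

\emph{Step 4: conclusion.} Let $\phi_x(t)=t^{o_x-\nu_x}\one\{t\ge1\}$. The loads are bounded above and below, so $\E\phi_x(P'_x+\iota_x+j)\le u^j\,\E\phi_x(P'_x+\iota_x)$ for a constant $u$ and all integers $j\ge0$. Also, $\log\E\phi_x(P'_x+\iota_x)$ is Lipschitz in the mean of $P'_x$. Step 3 now gives the upper bound. Restricting to $y=0$ gives the lower bound in the acyclic case. Averaging over $Z$ contributes $\pi^g(1+o(1))$.
\end{proof}

Applied to one path, Lemma~\ref{lem:moment} gives the factors \eqref{eq:junction}. Both estimators have the form \eqref{eq:F}. The \emph{forward scheme} has the single block $\sn$ with $\kappa=1/\pi$. The \emph{detour scheme} has the blocks of Section~\ref{sec:detour} with $z\in[0,1]$.

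Let $\Gamma_{ij}$ be the total weight of one block from $i$ to $j$, summed over blocks and over walks that need not be self-avoiding. The weight is $\kappa$ times the strengths times the factors \eqref{eq:junction}, at the true loads, of all users but the last. The first user is regarded as entered by $\sn$. Put $F=n^{-1}b^\top\Gamma^J\one$. In the forward scheme, $\Gamma=D$. Finally, let $\Theta=\sum_{t=0}^J\theta^t$, where
\[
\theta=\psi(\min_i\lambda_i)/\pi\quad\text{(forward)},\qquad\theta=(1-z)\pi^{-k}+z/\mathcal N\quad\text{(detour)}.
\]

\begin{lemma}
\label{lem:second}
Let Assumption~\ref{as:pilot} hold and $(J+1)^2\delta\log n\to0$. Then $\E[\one_\cG\widehat F_J]\le(1+o(1))F$. Suppose in addition that $(J+1)^2\delta\Theta\to0$ and that, for some $\rho$,
\[
\|\Gamma^t\|_\infty\le C\rho^t\quad(t\le J),\qquad F\ge\rho^J/C,\qquad\rho^J\ge1/C.
\]
Then $\E(\one_\cG\widehat F_J/F-1)^2\to0$.
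\end{lemma}

\begin{proof}
Write $\widehat F_J=n^{-1}\sum_\omega X_\omega$, where $\omega$ specifies the blocks and the users, and put $J'=J+1$. By Lemma~\ref{lem:moment}, $\E[\one_\cG X_\omega]=(1+o(1))\bar X_\omega$, where $\bar X_\omega$ is the corresponding term of $nF$. This proves the first claim.

The extra hypotheses give $\rho^t\le C\rho^J$ for $t\le J$. A block that lands on a previously visited user has total weight at most $CJ'\delta$. Walks with a repeated user therefore contribute at most $CJ'^2\delta\rho^J=o(F)$ to $F$. Hence $\E[\one_\cG\widehat F_J]=(1+o(1))F$.

For the second moment, expand $X_\omega X_{\omega'}$ into choices of views. Call a step of $\omega'$ \emph{reused} if its view is also chosen by $\omega$, and \emph{fresh} otherwise. A \emph{contact} occurs when $\omega'$ starts at a user of $\omega$, or when a fresh step lands on one. Each contact is followed by a possibly empty run of reused steps, which moves along $\omega$ in one direction. In the detour scheme, bound the factor $1/N$ of each reused step by one.

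Apply Lemma~\ref{lem:moment} to the distinct views. The result is at most $(1+o(1))\bar X_\omega$ times the usual weight of $\omega'$, with three changes:
\begin{itemize}
\item Reused steps carry no strength.
\item The end users of each run carry a bounded factor.
\item An interior user $i$ of a run carries the factor $1$ in the detour scheme. In the forward scheme it carries $\psi(\lambda_i)$, because $\iota=o=1$ and $\nu=2$ there.
\end{itemize}

Fix $\omega$ and sum over $\omega'$ block by block, including the normalization $1/n$. Paths without a contact contribute at most $F$. A block containing a contact has total weight at most $CJ'\delta$. So does the initial step, since $1/n\le B^2\delta$. Between such a block and the next one, there are $t\ge0$ fully reused blocks, then at most one block that leaves $\omega$, and then $t'\ge0$ blocks disjoint from $\omega$.

Once the direction of a run is fixed, at most one plain block and one detour block fit at each position. The three stretches therefore have total weights at most $C\theta^t$, $C$ and $C\rho^{t'}$. Paths with a contact thus contribute at most
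\[
C\rho^J\sum_{p\ge1}\binom{J'}p(CJ'\delta\Theta)^p=o(F).
\]
Summing over $\omega$ gives $\E[\one_\cG\widehat F_J^2]\le(1+o(1))F^2$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
In case (a), take $\ell=\lfloor\alpha\log n/(2\log(1/\pi))\rfloor$. Since $\theta\le1/\pi$, we have $\Theta\le(\ell+1)n^{\alpha/2}$. In case (b), $\Theta$ is bounded, and we take any $\ell$ with $\eps\ell\to\infty$ and $\ell^2\delta\log n\to0$. In both cases, $\eps\ell\to\infty$ and $\ell^2\delta(\log n+\Theta)\to0$.

Under $H_0$, Lemma~\ref{lem:second} and \eqref{eq:sandwich} give $\E[\one_\cG\widehat{\IS}_\ell]\le Ce^{-\eps\ell}\to0$. Under $H_1$, the second part of the lemma applies with $\rho=R$. Thus $\widehat{\IS}_\ell/\IS_\ell\to1$ in probability, while $\IS_\ell\ge e^{\eps\ell}/(BH)\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detour}]
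Let $W^*$ be the word $W$ reversed, with $\sff$ and $\sbb$ exchanged. Extend $\mu$ to all words in $\sff,\sbb$. Then $\mu(W^*)=\mu(W)$ and $W^*(P)=W(P)^\top$.

\emph{Part 1.} Words of length $k$ have total weight at least $\beta^k/C$. Hence those with some fixed final height have weight at least $\beta^k/(Ck)$. Concatenating one of them with the reversal $W^*$ of another gives closed words of length $2k$, with total weight at least $\beta^{2k}/(Ck^2)$.

Rotate each closed word cyclically so that it starts at its minimum height. This map is at most $2k$-to-one and changes weights by a bounded factor. So closed words of length $2k$ with heights in $[0,k]$ have total weight at least $\beta^{2k}/(Ck^3)$. Choose $k$ so that this exceeds $2/(\pi\lambda(1+\lambda))$. Concatenating $t$ such words shows that $\sum_W\mu(W)\ge2^t/C$ for $m=2kt$. Now take $t$ large.

\emph{Part 2.} The matrix $G=G(P)$ is a symmetric contraction, so $A=I-G$ has spectrum in $[0,2]$. We must bound the norm of $(I-zA)P^k$. If $|z-\frac12|\le\frac12$, then $|1-za|\le1$ for $a\in[0,2]$, and the bound follows. For the other disc, we first show that
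\begin{equation}
A\preceq m^3\big(I-P^k(P^k)^\top\big). \label{eq:form}
\end{equation}
Let $f$ be a real row vector. Put $f_h=fP^h$ and $\gamma^2=\|f\|^2-\|f_k\|^2$, and let $Q=PP^\top$. For $h<k$,
\[
f_h(I-Q)f_h^\top=\|f_h\|^2-\|f_{h+1}\|^2\le\gamma^2.
\]
Both $(I-Q)^2$ and $Q-Q^2$ are at most $I-Q$. Therefore
\[
\|f_{h+1}P^\top-f_h\|\le\gamma,\qquad\|f_{h+1}\|^2-\|f_{h+1}P^\top\|^2\le\gamma^2.
\]
Let $g_t$ be $f$ multiplied by the first $t$ letters of a detour, and let $h(t)$ be the height after those letters. By induction, $\|g_t-f_{h(t)}\|\le t\gamma$. For $U\in\{P,P^\top\}$, the map $g\mapsto(\|g\|^2-\|gU\|^2)^{1/2}$ is a seminorm bounded by $\|g\|$. Hence $\|g_t\|^2-\|g_{t+1}\|^2\le(t+1)^2\gamma^2$. It follows that
\[
2f(I-W(P))f^\top=\|f\|^2-\|g_m\|^2+\|f-g_m\|^2\le2m^3\gamma^2.
\]
Averaging over $W$ proves \eqref{eq:form}. Consequently
\[
(I-zA)P^k(P^k)^\top(I-\bar zA)\preceq(I-zA)(I-A/m^3)(I-\bar zA).
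\]
The eigenvalues of the right side are $|1-za|^2(1-a/m^3)\le\exp(2|z|a-a/m^3)$, for $a$ in the spectrum of $A$. These are at most one when $|z|\le1/(2m^3)$.

\emph{Part 3.} Give the real polynomials the norm $\sup_\Omega|F|$, and let $(z_i)$ be a dense sequence in $\mathcal I\subset\Omega$. For some $p$, every $F$ of norm at most one that vanishes at $z_1,\dots,z_p$ has $|F(0)|\le\eta$. Otherwise, Montel's theorem would give a nonzero analytic function on the connected set $\Omega$ that vanishes on $\mathcal I$.

By the Hahn--Banach theorem, evaluation at $0$ on this subspace extends to a functional of norm at most $\eta$. The difference between evaluation at $0$ and this extension vanishes on the subspace. It is therefore a linear combination of the evaluations at $z_1,\dots,z_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $k,m$ with $\mathcal N\ge4$. Fix $x>0$, and let $J\le\lceil x/\eps\rceil$. By the definition of $\mathcal N$, the block matrix is
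\[
\Gamma_z=(1-z)D^k+z\widetilde GD^k.
\]
Here $\widetilde G$ is $G(D)$ with diagonal matrices inserted before, between and after the letters. Their entries are the ratios of the factors \eqref{eq:junction} at $\lambda_i$ and at $\lambda$, so they are $e^{O(\eps)}$. Let $F(z)=n^{-1}b^\top\Gamma_z^J\one$. This is a real polynomial with $F(0)=\IS_{kJ}$.

For $z\in\mathcal I$, the matrix $\Gamma_z$ is nonnegative with row sums $e^{O(\eps)}$, and $\theta\le1/2$. Lemma~\ref{lem:second} with $\rho=1$ gives $\widehat F_J(z)-F(z)\to0$ in probability.

The matrix $P=e^{-K\eps}D$ has row and column sums at most one, so $\|P\|_2\le1$. Replacing $D$ by $P$ and $\widetilde G$ by $G(P)$ changes $\Gamma_z$ by $O(\eps)$ in norm. Proposition~\ref{prop:detour}(2) thus gives $\|\Gamma_z\|_2\le1+C\eps$ on $\Omega$. Hence $\sup_\Omega|F|\le C_x$, a constant independent of $n$. By Proposition~\ref{prop:detour}(3),
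\begin{equation}
|\widetilde{\IS}_{kJ}-\IS_{kJ}|\le C_x\eta+o_p(1). \label{eq:approx}
\end{equation}
Take $e^x=3B^2H$, $J=\lceil x/\eps\rceil$ and $\eta=1/(2C_x)$. By \eqref{eq:sandwich}, $\IS_{kJ}\le1/3$ under $H_0$ and $\IS_{kJ}\ge3$ under $H_1$. The test is therefore consistent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Ignore the cap for the moment. Given the log, the output has mean $\widehat F_J$. Let $\omega_j$ be the part of $\omega$ through block $j$. The variance formula for Poisson branching gives the conditional variance
\[
n^{-2}\sum_{j=0}^J\ \sum_{\omega,\omega':\,\omega_j=\omega'_j}X_\omega\,\frac{X_{\omega'}}{X_{\omega_j}}.
\]
For fixed $\omega$ and $j$, the ratio is the weight of a continuation that starts on $\omega$. The counting in Lemma~\ref{lem:second} bounds the sum over continuations by $C\Theta\rho^J$. Whenever the second part of that lemma applies, the expected conditional variance on $\cG$ is thus at most $C(J+1)\Theta F^2/n=o(F^2)$. The preceding proofs go through unchanged.

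Under $H_0$, the expected total number of particles on $\cG$ is $O(nJ)=o(n^2)$, so the cap is reached with vanishing probability. Under $H_1$, reaching it gives the correct decision. Blocks have bounded length, so the extensions of a particle can be listed in polynomial time.
\end{proof}

\subsection{Lower Bounds and the Impact of Sharing}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We arrange the users in two parallel strands around a ring. One strand is viral on its own, but splicing the two into a single loop makes the launch subcritical. When $\beta<1$, no component of the reshare graph is long enough to reveal the splice. Class sizes still leak some information, which we suppress by hiding the splice in the parity of many random twists.

\emph{Step 1: the models.} Fix $\beta<\beta_1<\beta_2<1$, and let $r=\lceil12\log n/\log(1/\beta_1)\rceil$. Let $p\to\infty$ so slowly that $L=3r(p+1)$ satisfies $\eps L\to0$ and $L=o((\log n)^2)$.

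Divide the users into known layers $1,\dots,2L$, arranged cyclically, and put $n_0=\lfloor n/(4L)\rfloor$. Each layer consists of two classes of equal size, $n_0$ or $n_0+1$, with signs $\sigma_i=\pm1$. If $n$ is odd, one class of layer $2L$ has an extra user. Call layers $1,\dots,L$ the \emph{window}.

Draw the signs uniformly subject to the class sizes. Draw independent uniform twists $\tau_1,\dots,\tau_p\in\{\pm1\}$, and place $\tau_j$ at layer $t_j=3rj$. A treated user $i$ in layer $t$ reshares uniformly to one class of layer $t+1$. That class has sign $\tau_j\sigma_i$ if $t=t_j$, and sign $\sigma_i$ otherwise. Her row sum is
\[
e^{v_0}\ \text{ in the window},\qquad e^{v_0+4\eps\sigma_i}\ \text{ outside it},\qquad\text{where }v_0=-\eps.
\]
Set $D^C=0$ and $w_i=1$. Let $n'$ be the number of users outside the window. In both arms, set $d^d_{ij}=(1-\pi)\lambda/n'$ if $i$ is outside the window and $j\ne i$, and $d^d_{ij}=0$ otherwise.

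If $\prod_j\tau_j=1$, the classes form two loops with growth rates $e^{v_0\pm2\eps}$, so $R=e^\eps$. If $\prod_j\tau_j=-1$, they form one loop, and $R=e^{-\eps}$. Since $\eps L\to0$, the row and column sums of $D^\ell$ on each loop equal $1+o(1)$ times the $\ell$th power of its growth rate, uniformly in $\ell$. So Assumption~\ref{as:growth} holds with $H=3$.

All strengths are $O(L/n)=o(\delta)$. The row and column sums of $D$ are $e^{O(\eps)}$, because $1/n_0=o(\eps)$. Also $b_j=b^C_j=(1-\pi)\lambda(1+O(1/n))$, so the flow-balance equations give $\lambda_i=\lambda e^{O(\eps)}$. Thus Assumptions~\ref{as:pilot} and~\ref{as:hom} hold for large $n$.

\emph{Step 2: components are short.} Fix the signs and twists. By Lemma~\ref{lem:moment} and \eqref{eq:junction}, the expected number on $\cG$ of self-avoiding paths of length $t\le r$ from a given user is at most $C\beta_1^t$. Let $\mathcal E$ be the event that the reshare graph has no such path of length $r$. Then $\Pb(\mathcal E^c)\le Cn^{-10}$. On $\mathcal E$ there is no directed cycle, so the log is finite.

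Let $\mathcal C(i)$ be the component of user $i$. We claim that, for $0\le t\le r$,
\begin{equation}
\E\big[|\mathcal C(i)|^2;\ \text{a path of length $t$ starts at }i\big]\le C\beta_2^t. \label{eq:comp}
\end{equation}
Take such a path and two users of $\mathcal C(i)$. Join the first user to the path, and then the second to the resulting tree. On $\mathcal E$, the two branches have lengths $t',t''<r$, and all degrees are at most four. By Lemma~\ref{lem:moment}, the expected number of these trees on $\cG$ is at most $C(t+1)(t+t'+1)\beta_1^{t+t'+t''}$. Summing over $t'$ and $t''$ gives $C\beta_2^t$. The exceptional events add $O(n^{-8})$. This is also $O(\beta_2^r)$ provided $\beta_2\ge\sqrt{\beta_1}$, which we assume from now on.

\emph{Step 3: sign imbalances.} For a layer $t\in(t_j,t_j+r]$, define three quantities:
\begin{itemize}
\item $U_t$ is the number of its users that are isolated in the reshare graph.
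\item $I_t$ is the sum of the signs of these isolated users.
\item $S_t$ is the sum of the signs of its users that are connected to layer $t_j$.
\end{itemize}
We claim that
\begin{equation}
\E I_t^2\le Cn_0,\qquad\E S_t^2\le Cn_0\beta_2^{t-t_j},\qquad\Pb(U_t<n_0/C)\le C/n_0. \label{eq:imb}
\end{equation}

Condition on the discovery counts. The reshare graph is then a function of independent inputs, one per user: her assignment, her number of first-generation views, and a list of offspring vectors to be used by her successive views. Silencing a set of users, so that they never reshare, only deletes edges. It leaves unchanged every component that contains no silenced user.

The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\operatorname{Var}f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th input. Let $f_i$ be the value of $f$ with user $i$ silenced. For $f=S_t$, we have
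\[
\sum_i(f-f_i)^2\le\sum_{v\in\text{layer }t}|\mathcal C(v)|^2\,\one\{\mathcal C(v)\text{ meets layer }t_j\}.
\]
By \eqref{eq:comp}, the conditional variance of $S_t$ has mean at most $Cn_0\beta_2^{t-t_j}$. The same argument gives the bound $Cn_0$ for $I_t$ and $U_t$.

Next, silence all users outside the window. The resulting graph has a law that is symmetric under exchange of the two strands, so $I_t$ and $S_t$ have conditional mean zero in it. On $\mathcal E$, this silencing changes neither variable, because layer $t$ is more than $r$ layers from the outside. Their true conditional means therefore have mean square at most $4n^2\Pb(\mathcal E^c)=O(n^{-8})$. This proves the first two bounds in \eqref{eq:imb}.

For the third, the total discovery count outside the window is at most $2n'$ except with exponentially small probability. Given such counts and $Z\in\cG$, each user expects at most $C$ share-induced views. The cascades started by first-generation views form a Poisson process, so she has no such view with probability at least $e^{-C}$. In that case she is isolated. The conditional mean of $U_t$ is thus at least a constant times $n_0$, and Chebyshev's inequality gives the third bound.

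\emph{Step 4: the posterior of the twists.} As a function of the signs and twists, the likelihood of the complete data is proportional to
\[
\prod_{i,j}D_{ij}^{M_{ij}}\exp\Big(-\sum_iZ_iN_i\sum_jD_{ij}\Big).
\]
This is the indicator that all edges respect the signs and twists, multiplied by a function of the signs outside the window.

On $\mathcal E$, give the analyst all signs except those of the users counted in some $U_t$ or $S_t$. Each component crosses at most one twist. For either value of $\tau_j$, the hidden signs of the non-isolated users after layer $t_j$ have exactly one compatible assignment.

The isolated users must then restore the class sizes. Their signs in layer $t$ must sum to $I_t$ for the true $\tau_j$, and to $I_t+2S_t$ for the opposite value. Hence the twists are independent under the posterior, and the log odds of the true value of $\tau_j$ are
\[
\Lambda_j=\sum_{t=t_j+1}^{t_j+r}\left[\log\binom{U_t}{(U_t+I_t)/2}-\log\binom{U_t}{(U_t+I_t)/2+S_t}\right].
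\]
By \eqref{eq:imb}, with probability $1-O(r/n_0)$ all these layers have $U_t\ge n_0/C$ and $|I_t|+2|S_t|\le U_t/2$. On this event, taking ratios of consecutive binomial coefficients gives
\[
|\Lambda_j|\le\frac C{n_0}\sum_t|S_t|\big(|I_t|+|S_t|\big).
\]
By \eqref{eq:imb} and the Cauchy--Schwarz inequality, the right side has bounded mean. So $\Pb(\mathcal E,\,|\Lambda_j|>x)\le C/x+o(1)$, uniformly in $j$. By Markov's inequality, at least half of the $|\Lambda_j|$ are at most $x$ with probability at least $1-2C/x-o(1)$. Therefore
\[
\E\Big|\E\Big[\prod_j\tau_j\Bigm|\text{data and revealed signs}\Big]\Big|\le\frac{2C}x+\tanh(x/2)^{p/2}+o(1).
\]
The left side bounds the total variation distance between the data laws given the two parities. Letting $n\to\infty$ and then $x\to\infty$ shows that this distance tends to zero. One law is a mixture over $H_0$ and the other is a mixture over $H_1$, so every test has risk at least $1-o(1)$.
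\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:is}]
(a) In the settings of Theorem~\ref{thm:forward}, use $\sum_{t\le\ell}\widehat{\IS}_t$, with $\ell$ chosen as in its proof. Fix $x>0$. By \eqref{eq:sandwich}, the generations with $R^t<e^{-x}$ make up at most a fraction $Ce^{-x}$ of $\IS^T$. For large $n$, they include all $t>\ell$. The first part of Lemma~\ref{lem:second} gives the same bound for the expected sum of their estimates on $\cG$.

For the remaining generations, the second part of the lemma applies uniformly with $\rho=R$. The expected relative error on $\cG$ is thus at most $Ce^{-x}+o(1)$, and $x$ is arbitrary.

In the setting of Theorem~\ref{thm:main}(a), we have $\IS_{t+1}/\IS_t\in[e^{-K\eps},e^{K\eps}]$ and $\IS_t\le Ce^{-\eps t}$. Hence $\eps\,\IS^T$ is bounded above and below. Fix an accuracy $\gamma>0$. If $\eps$ is below a constant $\eps_0(\gamma)$, a Riemann sum of boundedly many values $\IS_{kJ}$, with $J=O(1/\eps)$, approximates $\eps\,\IS^T$ to within $\gamma$. By \eqref{eq:approx}, these values can be estimated to any fixed accuracy.

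If $\eps\ge\eps_0(\gamma)$, boundedly many generations suffice, and Lemma~\ref{lem:second} shows that their forward estimators are consistent. Letting $\gamma$ decrease slowly with $n$ completes the proof.

(b) Use the construction above with $v_0=-3\eps$. Both parities now have $R\le e^{-\eps}$, and their data laws are still at total variation distance $o(1)$. The two loops have growth rates $e^{-\eps}$ and $e^{-5\eps}$, and the single loop has rate $e^{-3\eps}$. Hence $\eps\,\IS^T/((1-\pi)\lambda)$ tends to $\frac12(1+\frac15)=\frac35$ in the first case and to $\frac13$ in the second.

Since $\IS^C$ is bounded, the same limits hold for the GTE. For large $n$, no number is within relative error $1/4$ of both values, and the claim follows.
\end{proof}

\end{document}
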